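# Consistent and Asymptotically Minimax Semiparametric Regression for Misclassified Competing Risks Data

Claude

*Autonomous unpublished manuscript*

## Abstract

When causes of failure are recorded with error, proportional cause-specific hazards models can be fitted with misclassification probabilities estimated in an external study. Balanos et al. (2026) proposed a B-spline sieve estimator for this problem. They stated a consistency theorem for smooth baseline hazards, correct classification probabilities above one half, and studies of comparable size. We remove these three restrictions. For bounded measurable hazards, their estimator is consistent whenever the true parameter is identifiable, with any $o(n)$ knots whose spacing tends to zero. We then construct an estimator of the regression coefficients and cumulative hazards that is $\sqrt n$-consistent and asymptotically Gaussian, uniformly over all measurable hazards between two positive constants. It attains the semiparametric information bound and the exact asymptotic minimax risk over this class. It uses only the external estimate and its variance matrix. In a logistic model for death under-reporting, it keeps the $\sqrt n$ rate however slowly the external sample grows.

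**Keywords:** Cause-specific hazard; External validation; Minimax risk; Misclassification; Sieve estimation.

## 1 Introduction

A recorded cause of failure need not be the true one. Each observable cause-specific hazard is then a mixture of the hazards of interest, and an analysis that ignores this is biased. If causes cannot be verified within the study, the mixing probabilities may be estimated from an external validation study [1, 2].

HIV care programs provide an example. A death that is not reported to the clinic appears in the records as a gap in care. Some programs trace a sample of their lost patients, and their estimates of under-reporting can be used by programs that do not [1]. Tracing is expensive, so a validation sample may be small. More than half of the deaths in some patient groups may also go unreported.

Van Rompaye et al. [3] and Ha and Tsodikov [4] studied Cox regression with given misclassification probabilities. Their methods either link the baseline hazards parametrically or use weighted martingale estimating equations. The closest work is that of Balanos et al. [1], who insert externally estimated probabilities into a B-spline sieve likelihood. Their Theorem 1 asserts consistency, without a rate. It requires smooth log cumulative hazards, $O(n^\nu)$ knots for some $\nu<1/2$, correct classification probabilities above $1/2$, and sample sizes of the same order. They indicate asymptotic normality of the regression coefficients without proof, and give no lower bound.

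In this work, we strengthen that theorem in three steps. First, we show that the same estimator is consistent whenever the parameter is identifiable, without smoothness and without bounds on the spline coefficients (Theorem 1). Second, we construct an estimator with a functional Gaussian approximation at rate $\sqrt n$. The approximation remains valid when the hazards change with $n$ and oscillate arbitrarily fast (Theorem 2). Third, we find the local and global asymptotic minimax risks, including their constants, and show that this estimator attains both (Theorem 3). The reason is that the information is a convex function of the baseline hazards, so oscillations cannot make the problem harder than it is at their average.

Several ingredients are known. Our estimating function adapts weighted least squares for additive hazards, due to Huffer and McKeague [5] and McKeague and Sasieni [6]; see also Hjort and Stoltenberg [7]. Weighting an external summary by its precision is standard, and Hu et al. [8] give a general semiparametric treatment. The likelihood ratio argument for Theorem 1 follows Wong and Shen [9]. The use of convexity and lower semicontinuity of Fisher information in minimax problems goes back to Huber [10].

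Section 2 defines the model and the estimators, and Section 3 states the theorems. Section 4 considers violations of transportability. Section 5 verifies the conditions in examples, and Section 6 is a discussion. The conditions and proofs are in the Appendix.

## 2 Methodology

### 2.1 Notation

Let $T$ be the failure time and $U\le\tau$ the censoring time, where $\tau<\infty$ is the end of follow-up. Put $X=\min(T,U)$ and $\Delta=1(T\le U)$. The true cause is $C\in\{1,\dots,k\}$ and the recorded cause is $C^*\in\{1,\dots,J\}$. We allow $J\ne k$. Given covariates $Z=z\in\mathbb R^p$, cause $h$ has hazard $\lambda_h(t)e^{\beta_h^Tz}$. Write $\beta=(\beta_1,\dots,\beta_k)$, $\lambda=(\lambda_1,\dots,\lambda_k)^T$ and $\Lambda(t)=\int_0^t\lambda$.

The main study consists of $n$ independent copies of $O=(X,\Delta,\Delta C^*,Z)$, and $\mathbb P_n$ denotes the average over them. Let $Y(t)=1(X\ge t)$, and let $N(t)\in\mathbb R^J$ have entries $1(X\le t,\Delta=1,C^*=j)$. Euclidean norms are denoted by $|\cdot|$.

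### 2.2 Misclassification probabilities

Let $\Pi(t,z;\gamma)$ be the $J\times k$ matrix with entries
$$\pi_{jh}(t,z;\gamma)=P(C^*=j\mid C=h,T=t,Z=z).$$
Put $\alpha=(\beta,\gamma)\in\mathbb R^q$ and $\theta=(\alpha,\Lambda)$. A subscript $0$ marks the true value. The vector of recorded cause-specific hazards is
$$\mu_\theta(t,z)=A(t,z;\alpha)\lambda(t),\qquad A(t,z;\alpha)=\Pi(t,z;\gamma)\operatorname{diag}(e^{\beta_1^Tz},\dots,e^{\beta_k^Tz}).$$
Thus $M(t)=N(t)-\int_0^tYA\lambda\,ds$ is a martingale with predictable covariation $\int_0^tY\operatorname{diag}(A\lambda)\,ds$. The survival function is $S_\theta(t,z)=\exp\{-\sum_h\Lambda_h(t)e^{\beta_h^Tz}\}$.

An external study of size $n'$ reports an estimate $\hat\gamma$ and an estimate $\hat\Omega$ of its variance matrix. The law of the external data depends on $\theta$ only through $\gamma$.

### 2.3 Estimation approach

**The sieve estimator of [1].** Let $\Phi_{n,h}$ be the splines of fixed order $m\ge2$ on $[0,\tau]$ whose B-spline coefficients are strictly increasing. The interior knots are simple and nonrandom, and there are at most $\kappa_n$ of them. For $\phi_h\in\Phi_{n,h}$, set $\Lambda_h=e^{\phi_h}$ and $\lambda_h=e^{\phi_h}\phi_h'$. Note that $\Lambda_h(0)>0$ in the sieve. The log pseudo-likelihood is $\ell_n(\beta,\phi;\hat\gamma)$, where
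$$\ell_n(\beta,\phi;\gamma)=n\mathbb P_n\Big\{\sum_jN_j(\tau)\log\mu_{\theta,j}(X,Z)+\log S_\theta(X,Z)\Big\}.$$
Let $\mathcal B$ be a compact set of values of $\beta$. Let $(\tilde\beta,\tilde\phi)$ be any point of $\mathcal B\times\prod_h\Phi_{n,h}$ at which $\ell_n(\cdot\,;\hat\gamma)$ is within $1$ of its supremum. Put $\tilde\theta_n=((\tilde\beta,\hat\gamma),e^{\tilde\phi})$.

**The proposed estimator.** For a working value $u\in(0,\infty)^k$ of $\lambda(t)$, define
$$W=\operatorname{diag}(Au)^{-1},\qquad D=\partial(Au)/\partial\alpha^T,$$
$$\hat G=\mathbb P_nYA^TWA,\qquad \hat H=\mathbb P_nYA^TWD,\qquad \hat\imath=\mathbb P_nYD^TWD-\hat H^T\hat G^{-1}\hat H.$$
These are functions of $(t;\alpha,u)$, and $D$ is linear in $u$. For each individual, define the $(q+k)\times J$ matrix
$$\Psi=\begin{pmatrix}\Psi^{(1)}\\ \Psi^{(2)}\end{pmatrix}=Y\begin{pmatrix}(D-A\hat G^{-1}\hat H)^TW\\ \hat G^{-1}A^TW\end{pmatrix}.$$
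Multiplying out shows that, for every $(t;\alpha,u)$,
$$\mathbb P_n\Psi A=\begin{pmatrix}0\\ \mathrm{Id}\end{pmatrix},\qquad \mathbb P_n\Psi D=\begin{pmatrix}\hat\imath\\ \hat G^{-1}\hat H\end{pmatrix},\qquad \mathbb P_n\Psi W^{-1}\Psi^T=\begin{pmatrix}\hat\imath&0\\0&\hat G^{-1}\end{pmatrix}.\tag{1}$$
By the first identity, a wrong working value causes no bias. This is why $\lambda$ need not be estimated consistently.

Divide $[0,\tau]$ into $K=K_n$ bins $\mathcal T_1,\dots,\mathcal T_K$ of equal length. A *step function* is a function that is constant on each bin. With $\mathbf 1=(1,\dots,1)^T$, let $\hat u_\alpha$ be the step function with values
$$\hat u_{\alpha,b}=\frac K\tau\,\mathbb P_n\int_{\mathcal T_b}\Psi^{(2)}(t;\alpha,\mathbf 1)\,dN(t).$$
Evaluating every integrand at $(s;\alpha,\hat u_\alpha(s))$, set
$$\mathbb U(t;\alpha)=\mathbb P_n\int_0^t\Psi\,dN,\qquad \hat I(t;\alpha)=\int_0^t\hat\imath\,ds,$$
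$$\hat B(t;\alpha)=\int_0^t\hat G^{-1}\hat H\,ds,\qquad \hat V(t;\alpha)=\int_0^t\hat G^{-1}ds.$$
The two blocks of $\mathbb U$ are $\mathbb U^{(1)}$ and $\mathbb U^{(2)}$. In the block form given by $\alpha=(\beta,\gamma)$, put
$$\hat\Xi=\operatorname{diag}\{0,(n\hat\Omega)^{-1}\},\qquad \hat\Sigma(\alpha)=\{\hat I(\tau;\alpha)+\hat\Xi\}^{-1}.$$

> **Algorithm 1.** Estimation and variance estimation
>
> 1. Over $\beta\in\mathcal B$ and nonnegative step functions $u$, minimize
> $$\mathcal C(\beta,u)=\mathbb P_n\Big\{\int_0^\tau Y|Au|^2dt-2\int_0^\tau(Au)^TdN\Big\},\qquad A=A(t,Z;\beta,\hat\gamma).$$
> Call the minimizer $(\beta^\circ,u^\circ)$ and set $\alpha=(\beta^\circ,\hat\gamma)$.
> 2. Repeat $\lceil\log n\rceil$ times:
> $$\alpha\leftarrow\alpha+\hat\Sigma(\alpha)\big[\mathbb U^{(1)}(\tau;\alpha)+\hat\Xi\{(0,\hat\gamma)-\alpha\}\big].$$
> 3. Call the result $\hat\alpha$. Return $\hat\theta_n=(\hat\alpha,\hat\Lambda)$, where $\hat\Lambda=\mathbb U^{(2)}(\cdot\,;\hat\alpha)$, together with $\hat\Sigma$, $\hat B$ and $\hat V$ at $\hat\alpha$.

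If a required minimizer or inverse does not exist, or a working value is not positive, a fixed value is returned. Under the conditions of Theorem 2, this has probability tending to zero.

## 3 Consistency and optimality of the estimators

We use the metric
$$d(\theta,\theta')=|\alpha-\alpha'|+\sup_{t\le\tau}|\Lambda(t)-\Lambda'(t)|.$$
Conditions C1–C6 are listed in the Appendix. C1 and C2 concern the sampling design and the form of $\Pi$. C3 is identifiability, and C4 is nonsingularity of the information. C5 and C6 concern the external study.

**Theorem 1.** *Suppose that C1 and C2 hold, $\lambda_0\ge0$ is bounded and measurable, and $\hat\gamma\to\gamma_0$ in probability. Suppose that $\kappa_n=o(n)$ and the largest knot spacing tends to zero. If C3 holds, then*
$$d(\tilde\theta_n,\theta_0)\xrightarrow{p}0.$$
*If C3 fails, another parameter with bounded hazards gives the data the same law, and no estimator is consistent at both.*

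The theorem of [1] is stated for $\phi_{0,h}=\log\Lambda_{0,h}$, which is assumed to have a bounded derivative on $[0,\tau]$. That assumption conflicts with $\Lambda_{0,h}(0)=0$, so we work with $\Lambda$. Theorem 1 gives uniform convergence of $\tilde\phi_h$ on every interval where $\phi_{0,h}$ is bounded. Our conditions contain two requirements that [1] does not list. These are $P(U=\tau)>0$ and regularity of $\Pi$ of the kind that logit models have.

For the remaining results, fix any $L>1$ and let $\mathcal L$ be the set of **all** measurable $\lambda:[0,\tau]\to[1/L,L]^k$. The estimator does not use $L$. Let $\Omega$ be the asymptotic variance of $\sqrt{n'}(\hat\gamma-\gamma)$, and let $\rho=\lim n'/n\in[0,\infty]$. With $A,D,W$ evaluated at $u=\lambda(t)$, define
$$G_\theta=E_\theta(YA^TWA),\qquad H_\theta=E_\theta(YA^TWD),$$
$$I_\theta(t)=\int_0^t\{E_\theta(YD^TWD)-H_\theta^TG_\theta^{-1}H_\theta\}\,ds,\quad B_\theta(t)=\int_0^tG_\theta^{-1}H_\theta\,ds,\quad V_\theta(t)=\int_0^tG_\theta^{-1}ds.$$
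Write $I=I_\theta(\tau)$, and put
$$\Sigma_\theta=\begin{cases}\{I+\operatorname{diag}(0,\rho\Omega^{-1})\}^{-1},&\rho<\infty,\\ \operatorname{diag}(I_{\beta\beta}^{-1},0),&\rho=\infty.\end{cases}\tag{2}$$
Let $\xi\sim N(0,\Sigma_\theta)$, and let $\mathbb W$ be an independent continuous centered Gaussian martingale with variance function $V_\theta$. Define
$$\mathbb G_\theta=(\xi,\ \mathbb W-B_\theta\xi).$$
Weak convergence refers to the norm that defines $d$.

**Theorem 2.** *Suppose that C1–C5 hold at $\theta_0$, that $\lambda_0\in\mathcal L$, and that $K\to\infty$ and $K^2/n\to0$. Let the data be generated under any sequence $\theta_n$ with $\lambda_n\in\mathcal L$ and $d(\theta_n,\theta_0)\to0$. Let $\bar\theta_n$ be $\theta_n$ with $\lambda_n$ replaced by the step function $\bar\lambda_n$ of its bin averages.*

*(a) The bounded Lipschitz distance between the laws of $\sqrt n(\hat\theta_n-\theta_n)$ and $\mathbb G_{\bar\theta_n}$ tends to zero. The differences $\hat\Sigma-\Sigma_{\bar\theta_n}$, $\hat B-B_{\bar\theta_n}$ and $\hat V-V_{\bar\theta_n}$ tend to zero in probability, uniformly in $t$.*

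*(b) If $\lambda_n\to\lambda_0$ in $L_1$, and in particular if $\theta_n=\theta_0$, then*
$$\sqrt n(\hat\theta_n-\theta_n)\rightsquigarrow\mathbb G_{\theta_0}.$$

*(c) In general, every subsequence has a further subsequence along which $\sqrt n(\hat\theta_n-\theta_n)$ converges to a continuous centered Gaussian limit. Its finite-dimensional covariance matrices are at most those of $\mathbb G_{\theta_0}$ in the positive semidefinite order.*

The total variation of $\hat\Lambda$ is bounded by a constant with probability tending to one. Part (b) and the delta method [11, Section 3.9] therefore also give a Gaussian limit for the plug-in estimator of the cumulative incidence function $\int_0^tS_\theta(s,z)e^{\beta_h^Tz}\,d\Lambda_h(s)$.

To state optimality, fix matrices $F_1,F_2$ that select the components of interest, and put
$$\|x\|_*=|F_1x_1|+\sup_t|F_2x_2(t)|.$$
Let $w$ be bounded, continuous and nondecreasing, with $w(0)=0$. For an estimator $\check\theta_n$, define
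$$R_n(\check\theta_n,\theta)=E_\theta\,w(\sqrt n\,\|\check\theta_n-\theta\|_*),\qquad r(\theta)=E\,w(\|\mathbb G_\theta\|_*).$$
Let $\Theta=\{\theta:\alpha\in\mathcal K,\ \lambda\in\mathcal L\}$, where $\mathcal K\subset\mathbb R^q$ is compact and is the closure of its interior. For $\theta_0\in\Theta$, let $\Theta_\epsilon=\{\theta\in\Theta:d(\theta,\theta_0)<\epsilon\}$.

**Theorem 3.** *Suppose that C1–C6 hold at every point of $\Theta$, and that $K\to\infty$ and $K^2/n\to0$. For every $\theta_0\in\Theta$,*
$$\lim_{\epsilon\downarrow0}\liminf_n\inf_{\check\theta_n}\sup_{\Theta_\epsilon}R_n(\check\theta_n,\theta)=\lim_{\epsilon\downarrow0}\limsup_n\sup_{\Theta_\epsilon}R_n(\hat\theta_n,\theta)=r(\theta_0).$$
*Moreover,*
$$\lim_n\inf_{\check\theta_n}\sup_\Theta R_n(\check\theta_n,\theta)=\lim_n\sup_\Theta R_n(\hat\theta_n,\theta)=\sup_\Theta r(\theta).$$
*The infima include estimators that use all the external data and know the law of $(Z,U)$. The coverage of the Wald ellipsoid for $\beta$ based on $\hat\Sigma_{\beta\beta}/n$ converges to its nominal level uniformly over $\Theta$. Only the lower bounds use C6.*

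Algorithm 1 updates $\gamma$ because the main study carries information about it. For $0<\rho<\infty$, put $F=I_{\beta\beta}^{-1}I_{\beta\gamma}$ and $I_{\gamma\cdot\beta}=I_{\gamma\gamma}-I_{\gamma\beta}F$. Block inversion gives
$$(\Sigma_\theta)_{\beta\beta}=I_{\beta\beta}^{-1}+F(\rho\Omega^{-1}+I_{\gamma\cdot\beta})^{-1}F^T.$$
Holding $\gamma$ at $\hat\gamma$ and updating only $\beta$ gives instead the asymptotic variance
$$I_{\beta\beta}^{-1}+\rho^{-1}F\Omega F^T.\tag{3}$$
This is never smaller, and it diverges as $\rho\downarrow0$ unless $F=0$.

## 4 Sensitivity analysis

The theorems assume that the two studies share $\gamma$. Balanos et al. [1] allow the intercept of the misclassification model in the main study to exceed the external one by $\eta$. Let $e$ be the corresponding coordinate vector. For a given $\eta$, our results apply with $\hat\gamma+\eta e$ in place of $\hat\gamma$.

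The effect of ignoring a small discrepancy is also explicit. Suppose that $\rho<\infty$ and $\sqrt{n'}(\hat\gamma-\gamma_0)\rightsquigarrow N(-\eta e,\Omega)$. In the proof of Theorem 2, only the limiting mean of $\zeta_n$ in (9) changes. Hence $\xi$ acquires the mean
$$-\eta\sqrt\rho\;\Sigma_{\theta_0}\begin{pmatrix}0\\ \Omega^{-1}e\end{pmatrix}.$$
This bias vanishes when $\rho=0$.

## 5 Examples

**Proposition 1.** *Suppose that C1 and C2 hold and $\lambda_0\in\mathcal L$. Let $P_\tau$ be the law of $Z$ given $U=\tau$.*

*(a) Suppose that $P_\tau$ has a nonsingular covariance matrix and $\Pi^T\Pi(t,z;\gamma_0)$ is uniformly positive definite. Then C3 holds, and C4 holds for $\rho>0$.*

*(b) Suppose that the support of $P_\tau$ has an interior point, $\Pi(\cdot\,;\gamma_0)$ is constant, and $\beta_{0,1},\dots,\beta_{0,k}$ are distinct. If the columns of $\Pi$ are distinct, then C3 holds and C4 holds for $\rho>0$, whatever the rank of $\Pi$.*

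*(c) Consider the under-reporting model*
$$k=J=2,\qquad \pi_{21}=0,\qquad \operatorname{logit}\pi_{12}=\gamma_1+\gamma_2t+\gamma_3^Tz.$$
*If the support of $P_\tau$ has an interior point and the true $\gamma_3$ is nonzero, then C3 and C4 hold for every $\rho\in[0,\infty]$.*

The assumption $\pi_{jj}\ge c_0>1/2$ of [1] gives $\|\Pi x\|_1\ge(2c_0-1)\|x\|_1$, so it implies the condition on $\Pi$ in (a). The extension matters in the HIV application. In the model fitted in [1, Table 5], a woman whose centered age is zero has, in the first three months,
$$\operatorname{logit}\pi_{12}=0.0119+0.0077\sqrt{\mathrm{CD4}}+0.1768\,t>0.$$
Thus $\pi_{22}<1/2$ there. The condition on $\Pi$ in (a) still holds, because $\Pi$ is triangular with diagonal bounded away from zero.

Part (b) shows that two recorded categories can suffice for any number of true causes. If two columns are equal, exchanging those causes leaves the law of the main study unchanged. Part (c) gives the $\sqrt n$ rate however slowly $n'\to\infty$.

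## 6 Discussion

For bounded hazards, identifiability is the only obstacle to consistency of the sieve estimator of [1] under C1 and C2. When the information is nonsingular, Algorithm 1 improves consistency to uniformly valid inference with the smallest asymptotic maximal risk. Its variance estimator is explicit and requires no resampling.

Theorems 2 and 3 concern the new estimator and require hazards bounded away from zero. We make no claim about the limit law of the sieve estimator. At a fixed $\theta_0$, however, it can replace Step 1 of Algorithm 1, since the proof uses only consistency of the starting value. Finite-sample performance and the choice of $K$ remain to be studied.

## Appendix

Define the finite measure $\nu(dt,dz)=P(U\ge t\mid Z=z)\,dt\,P_Z(dz)$. Then
$$\int_0^\tau E_\theta\{Y(t)f(t,Z)\}\,dt=\int fS_\theta\,d\nu.$$
Write $A_0=A(\cdot\,;\alpha_0)$, and similarly $\mu_0$ and $S_0$. The symbol $\lesssim$ hides constants that do not depend on $n$.

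- **C1.** $Z$ is bounded, $P(U=\tau)>0$, and $U$ is independent of $(T,C,C^*)$ given $Z$. The law of $(Z,U)$ is fixed, and $\beta_0\in\mathcal B$.
- **C2.** $\Pi$ is measurable and infinitely differentiable in $\gamma$. Each entry is identically zero or everywhere positive, and no row is zero. The following hold uniformly in $(t,z)$ and in $\gamma$ in compact sets. The positive entries are bounded away from zero, and each $\gamma$-derivative is bounded. On each interval of a fixed finite partition of $[0,\tau]$, $\Pi$ and $\partial_\gamma\Pi$ are Lipschitz in $t$.
- **C3.** If $\beta\in\mathcal B$, $\lambda\ge0$ is integrable, and $A(\cdot\,;\beta,\gamma_0)\lambda=A_0\lambda_0$ $\nu$-a.e., then $\beta=\beta_0$ and $\lambda=\lambda_0$ a.e.
- **C4.** $E\{1(U=\tau)A_0^TA_0(t,Z)\}$ is positive definite, uniformly in $t$. If $\rho>0$, the $\beta\beta$ block of $I_{\theta_0}(\tau)$ is nonsingular. If $\rho=0$, the whole matrix is nonsingular.
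- **C5.** The studies are independent, $n'\to\infty$ and $n'/n\to\rho\in[0,\infty]$. Under every sequence $\gamma_n\to\gamma_0$, $\sqrt{n'}(\hat\gamma-\gamma_n)\rightsquigarrow N(0,\Omega)$ and $n'\hat\Omega\to\Omega$ in probability. Here $\Omega=\Omega(\gamma_0)$ is positive definite and continuous in $\gamma_0$.
- **C6.** For $h_n\to h$, the external log-likelihood ratio of $\gamma_0+h_n/\sqrt{n'}$ to $\gamma_0$ is $h^T\Upsilon_n-h^T\Omega^{-1}h/2+o_p(1)$, where $\Upsilon_n\rightsquigarrow N(0,\Omega^{-1})$.

C5 and C6 are the usual properties of maximum likelihood in a regular parametric validation model.

### Proof of Theorem 1

**Lemma 1.** *Assume C1–C3. Let $\beta_n\in\mathcal B$, and let $\lambda_n\ge0$ be uniformly integrable. If $A(\cdot\,;\beta_n,\gamma_0)\lambda_n\to A_0\lambda_0$ weakly in $L_1(\nu)$, then $\beta_n\to\beta_0$ and $\int_0^t\lambda_n\to\Lambda_0(t)$ uniformly.*

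*Proof.* By compactness and the Dunford–Pettis theorem, any subsequence has a further one with $\beta_n\to\beta$ and $\lambda_n\to\lambda$ weakly in $L_1$. The matrices $A(\cdot\,;\beta_n,\gamma_0)$ converge uniformly, so $A(\cdot\,;\beta,\gamma_0)\lambda=A_0\lambda_0$. Condition C3 identifies the limit. Pointwise convergence of monotone functions to a continuous limit is uniform. ∎

The spline coefficients are unrestricted, so sieve hazards can have arbitrarily high spikes. The next lemma controls them. Let $E_{n,h}$ consist of the points $t\in[a,b)$ with $b-t\ge n^{-3}$, as $[a,b)$ runs over the knot intervals of $\Phi_{n,h}$.

**Lemma 2.** *Fix $L_1<\infty$ and $\eta\in(0,1)$. For large $n$ there is a family of $\exp\{O(\kappa_n+\log^3n)\}$ functions with the following property. If $\phi\in\Phi_{n,h}$, $\Lambda=e^\phi$ and $\Lambda(\tau)\le L_1$, then $\lambda=\Lambda'\lesssim n^3$ on $E_{n,h}$, and some member $\lambda^+$ satisfies*
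$$\lambda\le\lambda^+\ \text{on }E_{n,h},\qquad \int_{E_{n,h}}(\lambda^+-\lambda)\lesssim\eta.$$
*The last constant does not depend on $\eta$.*

*Proof.* We use A. A. Markov's inequality: a polynomial $g$ of degree at most $m$ on an interval of length $l$ satisfies $\sup|g'|\le2m^2\sup|g|/l$.

Let $t$ lie in the knot interval $[a,b)$. On $[t,b]$, the polynomial $g=\phi(b)-\phi$ lies between $0$ and $g(t)$. Hence
$$\lambda(t)=\Lambda(b)e^{-g(t)}|g'(t)|\le\frac{2m^2\Lambda(b)\,g(t)e^{-g(t)}}{b-t}\le\frac{2m^2\Lambda(b)}{b-t}.\tag{4}$$
This proves the bound $\lambda\lesssim n^3$. Call the interval *flat* if $v=\phi(b)-\phi(a)\le1$, and *steep* otherwise.

*Flat intervals.* Here $\Lambda(b)-\Lambda(a)\ge\Lambda(b)v/2$. Two applications of Markov's inequality give
$$|\lambda'|=e^\phi|\phi''+\phi'^2|\lesssim\{\Lambda(b)-\Lambda(a)\}/(b-a)^2.$$
Split every knot interval into $\lceil1/\eta\rceil$ equal cells, giving $n_1=O(\kappa_n+1)$ cells in all. On each cell of a flat interval, replace $\lambda$ by its supremum. This adds $O(\eta)$ to the total integral. Increase these constants until the integral over each such cell is a multiple of $\eta/n_1$. This adds at most $\eta$. Put zero on the other cells.

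The resulting function is determined by $n_1$ nonnegative integers whose sum is at most some $n_2=O(n_1/\eta)$. There are at most $2^{n_1+n_2}=\exp\{O(\kappa_n+1)\}$ choices.

*Steep intervals.* If $\Lambda(b)\le n^{-4}$, then (4) gives $\lambda\le\eta$ on $[a,b)\cap E_{n,h}$ for large $n$. There are only $O(\log n)$ other steep intervals, because $\Lambda$ grows by a factor of at least $e$ across each. Let $E'$ be the part of $E_{n,h}$ in their union. Put $a_l=\eta(1+\eta)^l$ and $E'_l=E'\cap\{\lambda>a_l\}$. The function
$$\eta+\sum_{l\ge0}(a_{l+1}-a_l)1_{E'_l}$$
lies between $\lambda$ and $\eta+(1+\eta)\lambda$ on $E'$, and equals $\eta$ elsewhere.

Only $O(\log n)$ of the sets $E'_l$ are nonempty. Each is a union of $O(\log n)$ intervals, since $\phi''+\phi'^2$ changes sign at most $2m$ times in a knot interval. Enlarge these intervals to closed ones with endpoints in $n^{-5}\mathbb Z$. This adds $O(n^{-2}\log n)$ to the integral and leaves $\exp\{O(\log^3n)\}$ possible functions.

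Take $\lambda^+$ to be the sum of the two functions constructed. ∎

For a sieve parameter with $\gamma=\gamma_0$, let $p_\theta(O)=S_\theta(X,Z)\prod_j\mu_{\theta,j}(X,Z)^{N_j(\tau)}$. Let $\nu^*$ equal $\nu$ on the failures of each recorded type, and equal the law of $(U,Z)$ on the censored observations. The true density with respect to $\nu^*$ is $p_0=p_{\theta_0}$, and
$$\int p_\theta\,d\nu^*=E\,S_\theta(0,Z)\le1.$$
Put $E_n=\bigcap_hE_{n,h}$. The probability that some observed failure lies outside $E_n$ is $O\{(\kappa_n+1)n^{-2}\}$. We work on the event that none does and that $\mathbb P_nY(\tau)$ exceeds half its expectation.

*Step 1: a bound on the estimator.* By (4), for some $c>0$ and finite $c_n$,
$$\ell_n\le n\log\{c_n(1+|\Lambda(\tau)|)\}-cn|\Lambda(\tau)|.$$
So the supremum is finite. Subtracting $1$ from every $\tilde\phi_h$ stays in the sieve and changes $\ell_n$ by
$$-n\mathbb P_n\Delta+(1-e^{-1})\,n\mathbb P_n\sum_h e^{\tilde\phi_h(X)+\tilde\beta_h^TZ}.$$
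This change is at most $1$. Hence $e^{\tilde\phi_h(\tau)}\le L_1$ for a constant $L_1$.

*Step 2: the attained likelihood.* By C2, the positive entries of $\Pi$ have bounded logarithmic derivatives in $\gamma$. Therefore, over the whole sieve,
$$\sup|\ell_n(\beta,\phi;\hat\gamma)-\ell_n(\beta,\phi;\gamma_0)|=O_p(n|\hat\gamma-\gamma_0|)=o_p(n).$$
Given $\eta\in(0,1)$, choose continuous $\lambda_h^\eta\ge\eta$ with $\int|\lambda^\eta_h-\lambda_{0,h}-\eta|\le\eta^2$. For every $j$,
$$\log\frac{(A_0\lambda^\eta)_j}{(A_0\lambda_0)_j}\ge\min_h\log\frac{\lambda^\eta_h}{\lambda_{0,h}+\eta}\ge-\frac1\eta\sum_h|\lambda_h^\eta-\lambda_{0,h}-\eta|.$$
Put $\phi_h^\eta(t)=\log(\eta+\int_0^t\lambda_h^\eta)$. Failure times have a bounded density, and $e^{\phi^\eta_h}-\Lambda_{0,h}=O(\eta)$. The average log-likelihood ratio of $(\beta_0,\phi^\eta)$ to the truth is therefore at least $-O(\eta)-o_p(1)$.

The function $\phi_h^\eta$ has a positive continuous derivative. Take the spline whose coefficients are its values at the Greville abscissae [12]. This spline belongs to $\Phi_{n,h}$. Its values and derivatives are convex combinations of nearby values and difference quotients of $\phi_h^\eta$, so both converge uniformly as the knot spacing tends to zero. Since $\eta$ is arbitrary, the density $\tilde p$ at $(\tilde\beta,\tilde\phi;\gamma_0)$ satisfies
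$$\mathbb P_n\log(\tilde p/p_0)\ge-o_p(1).\tag{5}$$

*Step 3: upper brackets for the densities.* Consider sieve parameters with $\Lambda_h(\tau)\le L_1$ for all $h$, and fix $\eta$. Choose $\beta'$ from a fixed finite set so that $|(\beta_h-\beta_h')^TZ|\le\eta$. Choose $\lambda_h^+$ from Lemma 2.

Form a grid in $[0,\tau]$ from $\tau$, the multiples of $n^{-5}$, and finitely many further points, so that $U$ falls in each open gap with probability at most $\eta^2$. For $1\le l\le\Lambda_h(\tau)/\eta$, let $s_l$ be the first time at which $\Lambda_h\ge l\eta$. Let $s_l^+$ be the first grid point with $s_l^+\ge s_l$. Then
$$\Lambda_h^-(t)=\eta\sum_l1(t\ge s_l^+)\le\Lambda_h(t).$$
The difference is at most $\eta$ outside the $O(1/\eta)$ intervals $[s_l,s_l^+)$. These intervals have total length $O(n^{-5}/\eta)$, and $U$ falls in them with probability $O(\eta)$.

Define $p^+$ from $p_\theta$ by the substitutions
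$$S_\theta\mapsto\exp\Big\{-e^{-\eta}\sum_h\Lambda_h^-e^{\beta_h'^Tz}\Big\},\qquad \mu_\theta\mapsto e^\eta A(\cdot\,;\beta',\gamma_0)\lambda^+1_{E_n}.$$
Then $p^+\ge p_\theta$ except at failures outside $E_n$. We have $\int|\mu_\theta|\,d\nu\lesssim1$, and $|\mu_\theta|\lesssim n^3$ on $E_n$. Hence $\int(p^+-p_\theta)_+\,d\nu^*\lesssim\eta$ for large $n$. There are $e^{o(n)}$ possible functions $p^+$.

*Step 4: convergence of the density.* Suppose that $\int|p_\theta-p_0|\,d\nu^*\ge\epsilon$. Then $\int(\sqrt{p_\theta}-\sqrt{p_0})^2d\nu^*\ge\epsilon^2/4$, so $\int\sqrt{p_\theta p_0}\,d\nu^*\le1-\epsilon^2/8$. For small $\eta$, the Cauchy–Schwarz inequality gives $\int\sqrt{p^+p_0}\,d\nu^*\le1-\epsilon^2/16$. Bounding the probability by the expected square root of the likelihood ratio gives
$$P\{\mathbb P_n\log(p^+/p_0)\ge-\epsilon^2/16\}\le e^{n\epsilon^2/32}(1-\epsilon^2/16)^n\le e^{-n\epsilon^2/32}.$$
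A union bound over the brackets of all such $\theta$, together with (5), shows that $\int|\tilde p-p_0|\,d\nu^*\to0$ in probability.

*Step 5: convergence of the parameter.* It suffices to consider a deterministic sequence of sieve parameters with $\Lambda_{n,h}(\tau)\le L_1$ and $p_n\to p_0$ in $L_1(\nu^*)$. Convergence of the total mass gives $\Lambda_n(0)\to0$. Also $S_n\mu_n\to S_0\mu_0$ in $L_1(\nu)$. We have
$$S_n(t,z)=S_n(0,z)-\int_0^tS_n\sum_j\mu_{n,j}\,ds,$$
and $P(U\ge t\mid z)$ is nonincreasing in $t$. Therefore $S_n\to S_0$ in $L_1(\nu)$. Since $S_n$ is bounded away from zero and $\mu_0$ is bounded, $\mu_n\to\mu_0$ in $L_1(\nu)$.

The columns of $\Pi$ sum to one, so
$$\lambda_{n,h}(t)\lesssim E\Big\{1(U=\tau)\sum_j\mu_{n,j}(t,Z)\Big\}.$$
The right side converges in $L_1[0,\tau]$. Hence $\lambda_n$ is uniformly integrable, and Lemma 1 gives consistency.

If C3 fails, the last inequality shows that the second solution in C3 is bounded. That solution has the same density as the truth and the same $\gamma$. This proves the converse. ∎

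### Proof of Theorem 2

For $a\in\mathbb R^q$ and $g\in L_2[0,\tau]^k$, define
$$Q_\theta(a,g)=\int\sum_j\frac{(Da+Ag)_j^2}{(A\lambda)_j}\,S_\theta\,d\nu,$$
where $D$ is evaluated at $u=\lambda(t)$. By C2 and C4, $G_\theta^{-1}$ is uniformly bounded for $\theta$ near $\theta_0$ with $\lambda\in\mathcal L$. Completing the square gives
$$Q_\theta(a,g)=a^TI_\theta(\tau)a+\int_0^\tau(g+G_\theta^{-1}H_\theta a)^TG_\theta(g+G_\theta^{-1}H_\theta a)\,dt.\tag{6}$$

**Lemma 3.** *Let $\lambda_n\in\mathcal L$, $d(\theta_n,\theta_0)\to0$, $a_n\to a$, and $g_n\to g$ weakly in $L_2$. Then*
$$\liminf_nQ_{\theta_n}(a_n,g_n)\ge Q_{\theta_0}(a,g).$$
*Every limit point of $I_{\theta_n}(\tau)$ is at least $I_{\theta_0}(\tau)$.*

*Proof.* The $\lambda_n$ are bounded and their primitives converge, so $\lambda_n\to\lambda_0$ weak-star in $L_\infty$. Hence $\mu_n=\mu_{\theta_n}\to\mu_0$ weak-star in $L_\infty(\nu)$. Let $x_n$ and $x$ be the vectors $Da+Ag$ at $(\theta_n,a_n,g_n)$ and $(\theta_0,a,g)$. They are linear in $(\lambda,g)$, with coefficients that converge uniformly. So $x_n\to x$ weakly in $L_2(\nu)$.

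Put $y_j=x_j/\mu_{0,j}\in L_2(\nu)$. Pointwise,
$$x_{n,j}^2/\mu_{n,j}\ge2y_jx_{n,j}-y_j^2\mu_{n,j}.$$
Sum over $j$ and integrate against $S_{\theta_n}d\nu$. Since $S_{\theta_n}\to S_0$ uniformly, the right side tends to $Q_{\theta_0}(a,g)$.

For the last assertion, take $a_n=a$ and a weakly convergent subsequence of the bounded functions $g_n=-G_{\theta_n}^{-1}H_{\theta_n}a$. Then use (6) on both sides. ∎

**Lemma 4.** *Let $v$ range over a compact box.*

*(a) Let $f_i(t;v)$ be predictable and infinitely differentiable in $v$. Suppose that $f_i$ and each of its derivatives are bounded by nonrandom constants independent of $i$ and $n$. Put*
$$\varepsilon_b=\max_{|\iota|\le1}\ \sup_{t\in\mathcal T_b}\ \sup_v\Big|\mathbb P_n\int_{\mathcal T_b\cap[0,t]}\partial_v^\iota f\,dM\Big|.$$
*Then $\sum_b\varepsilon_b^2=O_p(1/n)$, and hence $\sum_b\varepsilon_b=O_p(\sqrt{K/n})$.*

*(b) Let $\Gamma(t;v)$ be a bounded Lipschitz function of finitely many averages $\mathbb P_nY(t)f(t,Z;v)$. Suppose that each $f$ is bounded, and uniformly Lipschitz in $t$ on the intervals in C2. Then, uniformly over step functions $v(\cdot)$,*
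$$\sup_t\Big|\int_0^t\Gamma(s;v(s))(\lambda_n-\bar\lambda_n)(s)\,ds\Big|\lesssim1/K.$$

*Proof.* (a) The integrals are pathwise Stieltjes integrals and may be differentiated in $v$. Sobolev's inequality bounds the squared supremum over $v$ by a finite sum of squared $L_2(dv)$ norms of derivatives. For fixed $v$, each derivative is a martingale with predictable variation $O\{1/(nK)\}$. Doob's inequality and Fubini's theorem give $E\varepsilon_b^2\lesssim1/(nK)$.

(b) Apart from boundedly many bins that meet an endpoint of the partition in C2, the oscillation of $\Gamma(\cdot\,;v)$ on $\mathcal T_b$ is at most a constant times
$$K^{-1}+\sup_{s,t\in\mathcal T_b}\mathbb P_n|Y(s)-Y(t)|.$$
Each $Y_i$ is monotone, so these bounds have a bounded sum. The function $\lambda_n-\bar\lambda_n$ is bounded and integrates to zero over each bin. The complete bins therefore contribute $O(1/K)$ in total, as does the last incomplete bin. ∎

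All probabilities below are under $\theta_n$. Note that $\bar\lambda_n\in\mathcal L$ and $d(\bar\theta_n,\theta_n)\lesssim1/K$.

*Step 1: the starting value.* For $u\ge0$ we have $|u|\lesssim|Au|\lesssim|u|$, because the columns of $\Pi$ sum to one. At the minimizer, each bin contributes at most zero to $\mathcal C$, since $u_b=0$ is allowed. Thus, with probability tending to one, the minimizer exists and
$$|u_b^\circ|\lesssim K\,\mathbb P_n\sum_j\int_{\mathcal T_b}dN_j\lesssim1+K\varepsilon_b\lesssim1\qquad\text{for all }b.$$
Here we used Lemma 4(a) with a constant integrand, and $K^2/n\to0$.

Uniformly over $\beta\in\mathcal B$ and step functions $u$ bounded by a given constant,
$$\mathcal C(\beta,u)=\int\big\{|A(\cdot\,;\beta,\gamma_0)u-A_0\bar\lambda_n|^2-|A_0\bar\lambda_n|^2\big\}S_0\,d\nu+o_p(1).$$
To see this, first replace $\hat\gamma$ by $\gamma_0$. Replace $dN$ by its compensator, using Lemma 4(a) with $v=(\beta,u_b)$. Then replace $\alpha_n$ by $\alpha_0$, and replace $\lambda_n$ by $\bar\lambda_n$ using Lemma 4(b).

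At each $t$, the remaining integrand is an average of bounded independent terms that are Lipschitz in $(\beta,u(t))$. A finite net and Chebyshev's inequality show that its expected maximal deviation from its mean tends to zero, uniformly in $t$. Finally, $S_{\theta_n}\to S_0$ uniformly. This proves the display.

Comparison with $(\beta_0,\bar\lambda_n)$ gives $A(\cdot\,;\beta^\circ,\gamma_0)u^\circ-A_0\bar\lambda_n\to0$ in $L_2(\nu)$, in probability. Since $\bar\lambda_n\to\lambda_0$ weakly, Lemma 1 yields $\beta^\circ\to\beta_0$ in probability.

Choose $\delta_n\to0$ with $\sqrt n\,\delta_n\to\infty$ such that the starting value lies in
$$\mathcal N_n=\{\alpha:|\alpha-\alpha_n|\le\delta_n\}$$
with probability tending to one. The remainders below are uniform in $\alpha\in\mathcal N_n$ and $t\le\tau$.

*Step 2: the working hazards.* Let $\chi(t)$ be the indicator that $\mathbb P_nY(t)A_0^TA_0\ge c\,\mathrm{Id}$. It is predictable. For small $c>0$, $\chi\equiv1$ with probability tending to one. This follows from $Y(t)\ge Y(\tau)$, C4, and the law of large numbers on a finite net of each interval in C2.

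Let $v=(\alpha,u)$ range over the product of a small box around $\alpha_0$ and $[1/(2L),2L]^k$. On this set, $\hat G^{-1}$ is uniformly bounded wherever $\chi=1$. Hence Lemma 4(a) applies to $\chi\Psi$. From now on $\varepsilon_b$ refers to this integrand, and we work on $\{\chi\equiv1\}$.

Substitute $dN=dM+YA(\cdot\,;\alpha_n)\lambda_n\,dt$ in the definition of $\hat u_\alpha$. The first identity in (1) gives
$$|\hat u_{\alpha,b}-\bar\lambda_{n,b}|\lesssim K\varepsilon_b+|\alpha-\alpha_n|.\tag{7}$$
In particular, $\sup_t|\hat u_\alpha-\bar\lambda_n|=o_p(1)$. So $\hat u_\alpha$ takes values in $[1/(2L),2L]^k$ with probability tending to one.

The integrands of $\hat I,\hat B,\hat V$ are Lipschitz in $v$. At $v=(\alpha_n,\bar\lambda_n(t))$, they are Lipschitz functions of averages with variance $O(1/n)$. The means of these averages under $\theta_n$ and $\bar\theta_n$ differ by $O(1/K)$. Hence $\hat I,\hat B,\hat V$ differ from $I_{\bar\theta_n},B_{\bar\theta_n},V_{\bar\theta_n}$ by $o_p(1)$.

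*Step 3: an expansion.* Define the martingale
$$\mathbb M(t)=\mathbb P_n\int_0^t\chi\Psi(s;\alpha_n,\bar\lambda_n(s))\,dM(s).$$
We claim that
$$\mathbb U(t;\alpha)=\begin{pmatrix}0\\ \Lambda_n(t)\end{pmatrix}+\mathbb M(t)-\begin{pmatrix}\hat I(t;\alpha)\\ \hat B(t;\alpha)\end{pmatrix}(\alpha-\alpha_n)+o_p(n^{-1/2}+|\alpha-\alpha_n|).\tag{8}$$
The weights $\hat u_\alpha$ are not predictable, but $\varepsilon_b$ is a supremum over all their possible values. By the mean value theorem on each bin and (7), the $dM$ part of $\mathbb U$ differs from $\mathbb M$ by at most a constant times
$$\sum_b\varepsilon_b(K\varepsilon_b+|\alpha-\alpha_n|)=O_p(K/n)+O_p(\sqrt{K/n})\,|\alpha-\alpha_n|.$$
This has the required order.

For the compensator part, Taylor's theorem gives
$$A(\alpha_n)\lambda_n=A(\alpha)\lambda_n-D(\alpha,\lambda_n)(\alpha-\alpha_n)+O(|\alpha-\alpha_n|^2).$$
By (1), the first term contributes exactly $(0,\Lambda_n(t))$. In the second term, $D$ is linear in $\lambda_n$. Lemma 4(b) replaces $\lambda_n$ by $\bar\lambda_n$ at a cost of $O(|\alpha-\alpha_n|/K)$. Then (7) replaces $\bar\lambda_n$ by $\hat u_\alpha$ at a cost of $o_p(|\alpha-\alpha_n|)$. The second identity in (1) now gives (8).

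*Step 4: limits along subsequences.* The functions $I_{\bar\theta_n},B_{\bar\theta_n},V_{\bar\theta_n}$ are uniformly Lipschitz. Given any subsequence, pass to a further one on which they converge uniformly to limits $I_*,B_*,V_*$. Lemma 3 gives $I_*(\tau)\ge I_{\theta_0}(\tau)$. By C4, formula (2) with $I=I_*(\tau)$ defines a matrix $\Sigma_*$. Both $\Sigma_{\bar\theta_n}$ and $\hat\Sigma(\alpha)$ converge to it, the latter in probability. For $\rho=\infty$ this follows by block inversion.

If $\rho<\infty$, then $\hat\Sigma\hat\Xi^{1/2}\to\Sigma_*\operatorname{diag}(0,\sqrt\rho\,\Omega^{-1/2})$ in probability. If $\rho=\infty$, then $\hat\Sigma\hat\Xi^{1/2}\to0$, because
$$\hat\Sigma\hat\Xi\hat\Sigma=\hat\Sigma-\hat\Sigma\hat I(\tau;\alpha)\hat\Sigma\to\Sigma_*-\Sigma_*I_*(\tau)\Sigma_*=0.$$

The predictable covariation of $\sqrt n\,\mathbb M$ is $\int_0^t\chi\,\mathbb P_n\Psi\operatorname{diag}(A\lambda_n)\Psi^Tds$. With the working value held at $\bar\lambda_n$, this is linear in $\lambda_n$. Lemma 4(b) replaces $\lambda_n$ by $\bar\lambda_n$. The third identity in (1) and Step 2 then give the limit $\operatorname{diag}\{I_*(t),V_*(t)\}$. The jumps of $\sqrt n\,\mathbb M$ are $O(n^{-1/2})$.

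Rebolledo's theorem [13, Theorem II.5.1] applies to square integrable martingales with uniformly vanishing jumps whose predictable covariation has a continuous deterministic limit. It gives convergence to the continuous Gaussian martingale with that covariation. Here the two blocks of the limit are independent.

*Step 5: the iteration.* Put $\zeta_n=(0,\hat\Omega^{-1/2}(\hat\gamma-\gamma_n))$. By C5, its second block is asymptotically standard normal and is independent of $\mathbb M$. By (8), one update takes $\alpha$ to a point $\alpha^+$ with
$$\alpha^+-\alpha_n=\hat\Sigma(\alpha)\big\{\mathbb M^{(1)}(\tau)+n^{-1/2}\hat\Xi^{1/2}\zeta_n\big\}+o_p(n^{-1/2}+|\alpha-\alpha_n|).\tag{9}$$
Thus there is $b_n=O_p(n^{-1/2})$ such that, with probability tending to one,
$$|\alpha^+-\alpha_n|\le b_n+e^{-1}|\alpha-\alpha_n|\qquad\text{for all }\alpha\in\mathcal N_n.$$
Since $\sqrt n\,\delta_n\to\infty$, the iterates stay in $\mathcal N_n$. The error after $l$ updates is at most $2b_n+e^{-l}\delta_n$. In particular, it is $O_p(n^{-1/2})$ before the last update.

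Apply (9) to the last update. Step 4 gives $\sqrt n(\hat\alpha-\alpha_n)\rightsquigarrow\xi_*\sim N(0,\Sigma_*)$. The convergence is joint with that of $\sqrt n\,\mathbb M^{(2)}$ to an independent Gaussian martingale $\mathbb W_*$ with variance function $V_*$. The second block of (8) then yields
$$\sqrt n(\hat\theta_n-\theta_n)\rightsquigarrow\mathbb G_*=(\xi_*,\mathbb W_*-B_*\xi_*).$$
Also $\mathbb G_{\bar\theta_n}\rightsquigarrow\mathbb G_*$, since the covariances converge and the Lipschitz bounds give tightness. The initial subsequence was arbitrary, so (a) follows.

If $\lambda_n\to\lambda_0$ in $L_1$, then also $\bar\lambda_n\to\lambda_0$ in $L_1$. By bounded convergence, $(I_*,B_*,V_*)=(I_{\theta_0},B_{\theta_0},V_{\theta_0})$. This proves (b).

For (3), hold $\gamma=\hat\gamma$ and use the update $\beta\leftarrow\beta+\hat I_{\beta\beta}^{-1}\mathbb U^{(1)}_\beta$. The same argument gives the error $I_{\beta\beta}^{-1}\mathbb M^{(1)}_\beta(\tau)-F(\hat\gamma-\gamma_0)+o_p(n^{-1/2})$.

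*Step 6: comparison of covariances.* Consider a linear functional
$$\psi(x)=c^Tx_1+\sum_lc_l^Tx_2(t_l),$$
where the sum is finite, and put $f(t)=\sum_lc_l1(t\le t_l)$. Maximizing first over $g$ and then over $a$, with the help of (6), shows that
$$\operatorname{Var}\psi(\mathbb G_\theta)=\max_{a,g}\Big\{2c^Ta+2\int_0^\tau f^Tg\,dt-Q_\theta(a,g)-\rho\,a_\gamma^T\Omega^{-1}a_\gamma\Big\}.\tag{10}$$
When $\rho=\infty$, the last term is replaced by the constraint $a_\gamma=0$. The maximizer is
$$a=\Sigma_\theta\Big(c-\int_0^\tau H_\theta^TG_\theta^{-1}f\,dt\Big),\qquad g=G_\theta^{-1}(f-H_\theta a).$$
At $\theta=\bar\theta_n$ these maximizers are bounded. Along a further subsequence, $a_n$ converges and $g_n$ converges weakly in $L_2$. All terms in (10) other than $Q$ then converge, and Lemma 3 bounds the lower limit of $Q$. Therefore
$$\operatorname{Var}\psi(\mathbb G_*)=\lim_n\operatorname{Var}\psi(\mathbb G_{\bar\theta_n})\le\operatorname{Var}\psi(\mathbb G_{\theta_0}).$$
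This proves (c). ∎

### Proof of Theorem 3

*Upper bounds.* By Anderson's inequality [14], if two centered Gaussian vectors have ordered covariance matrices, the one with the smaller matrix gives at least as much mass to every symmetric convex set. Apply this on finite sets of times that increase to a dense set. By Theorem 2(c) and path continuity, $\|\mathbb G_*\|_*$ is stochastically no larger than $\|\mathbb G_{\theta_0}\|_*$. Hence
$$\limsup_nR_n(\hat\theta_n,\theta_n)\le r(\theta_0)\qquad\text{whenever }\theta_n\in\Theta\text{ and }d(\theta_n,\theta_0)\to0.\tag{11}$$
The same holds along any subsequence. A diagonal choice of nearly worst parameters in shrinking neighborhoods gives the local upper bound.

By the Arzelà–Ascoli theorem, $\Theta$ is compact under $d$. Applying (11) to convergent subsequences of nearly worst parameters gives the global upper bound.

Along every such convergent sequence, Theorem 2 shows that the Wald statistic tends to $\chi^2_{kp}$, because each limit $(\Sigma_*)_{\beta\beta}$ is positive definite. Compactness therefore also gives uniform coverage.

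*Lower bounds.* We use the local asymptotic minimax theorem [11, Theorem 3.11.5] in the following form. Suppose that the experiments at $\theta+\dot\theta(h)/\sqrt n$ are locally asymptotically normal, for $h$ in a linear subspace of a Hilbert space, with $\dot\theta$ continuous and linear. Let $\mathbb G$ be a tight centered Gaussian element such that
$$\operatorname{Var}\psi(\mathbb G)=\sup_h\{2\psi(\dot\theta(h))-\|h\|^2\}$$
for all $\psi$ as in Step 6. Then every estimator sequence satisfies
$$\sup_{\mathcal H\text{ finite}}\liminf_n\max_{h\in\mathcal H}R_n(\check\theta_n,\theta+\dot\theta(h)/\sqrt n)\ge E\,w(\|\mathbb G\|_*).$$
Our loss is covered because its sublevel sets are convex, symmetric and closed under pointwise convergence.

First let $\alpha$ be interior to $\mathcal K$, and let $\lambda$ take values in a compact subset of $(1/L,L)^k$. Take $h=(a,g)$ with $g$ bounded, and with $a_\gamma=0$ if $\rho=\infty$. Put $\dot\theta(h)=(a,\int_0^\cdot g)$. The perturbed parameters lie in $\Theta$ for large $n$.

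Along the path $\theta+s\dot\theta(h)$, the log density of $O$ has bounded derivatives of the first three orders near $s=0$. Its score is $\int(Da+Ag)^TW\,dM$, with variance $Q_\theta(a,g)$. Together with C6 and independence, this gives local asymptotic normality with
$$\|h\|^2=Q_\theta(a,g)+\rho\,a_\gamma^T\Omega^{-1}a_\gamma,$$
where the last term is omitted if $\rho=\infty$. By (6) and C4, $\dot\theta$ is continuous for this norm. Bounded functions are dense in $L_2$, so (10) identifies $\mathbb G$ as $\mathbb G_\theta$. The asymptotic minimax risk over any neighborhood of $\theta$ is therefore at least $r(\theta)$.

For a general $\theta\in\Theta$, approximate $\alpha$ by interior points, and approximate $\lambda$ by $(1-s)\lambda+s\mathbf 1$ as $s\downarrow0$. The hazards converge uniformly, so $\Sigma$, $B$, $V$ and hence $r$ converge. Every neighborhood of $\theta$ eventually contains these approximations, so the bound $r(\theta)$ still holds. This is the local lower bound. Taking the supremum over $\theta$ gives the global one. ∎

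### Proof of Proposition 1

An identity that holds $\nu$-a.e. holds $P_\tau$-a.s. for almost every $t$. By (6), $a^TI_{\theta_0}(\tau)a=0$ implies that, for some $g$,
$$Da+Ag=0\qquad\nu\text{-a.e.}\tag{12}$$

(a) The first part of C4 is immediate. Since $\Pi$ is injective, the equation in C3 gives $\lambda_h(t)e^{\beta_h^Tz}=\lambda_{0,h}(t)e^{\beta_{0,h}^Tz}$. Thus $(\beta_h-\beta_{0,h})^Tz$ is $P_\tau$-a.s. constant. Hence $\beta=\beta_0$, and then $\lambda=\lambda_0$. Similarly, (12) with $a_\gamma=0$ gives $\lambda_{0,h}(t)a_h^Tz+g_h(t)=0$, so $a_h=0$.

(b) The identities in question are analytic in $z$ and hold on an open set, so they hold for all $z$. Exponentials with distinct exponents are linearly independent over the polynomials. Let $\pi_h$ be column $h$ of $\Pi$. Then $A_0g=\sum_h\pi_hg_he^{\beta_{0,h}^Tz}$ vanishes only for $g=0$, which gives the first part of C4. With $a_\gamma=0$, (12) reads
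$$\sum_h\pi_h\{\lambda_{0,h}(t)a_h^Tz+g_h(t)\}e^{\beta_{0,h}^Tz}=0,$$
so $a=0$.

In C3, the right side contains $k$ distinct exponents with nonzero coefficients. Hence there is a permutation $\sigma$ with $\beta_{\sigma(h)}=\beta_{0,h}$ and $\pi_{\sigma(h)}\lambda_{\sigma(h)}=\pi_h\lambda_{0,h}$. Summing the coordinates gives $\lambda_{\sigma(h)}=\lambda_{0,h}$, and therefore $\pi_{\sigma(h)}=\pi_h$. The columns are distinct, so $\sigma$ is the identity.

(c) The determinant $1-\pi_{12}$ is bounded away from zero, so (a) applies. It remains to show that the full information matrix is nonsingular. Write $a_\gamma=(c_1,c_2,c_3)$, and put
$$l(t,z)=a_2^Tz+g_2(t)/\lambda_{0,2}(t),\qquad c(t,z)=c_1+c_2t+c_3^Tz.$$
The second coordinate of (12), divided by $\mu_{0,2}$, is $l-\pi_{12}c=0$. Equivalently, at the true $\gamma$,
$$l+e^{\gamma_1+\gamma_2t+\gamma_3^Tz}(l-c)=0.$$
Since $\gamma_3\ne0$, linear independence gives $l=c=0$ for all $z$ and almost every $t$. Thus $a_\gamma=0$, and (a) gives $a=0$. ∎
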